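# Validity Horizon and Accuracy Limits of Moment Models for the Nonnegative Least Mean Fourth Algorithm With Active Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonnegative least mean fourth (NNLMF) algorithm identifies a system online under nonnegativity constraints. Ni et al. modeled it, for Gaussian inputs and a small step-size $\mu$, by recursions for two moments of the weights. This paper determines the limits of that model, and of its possible improvements, for a filter of fixed length with an active constraint. At every step-size, all physically meaningful fixed points of the model are unstable. For nondegenerate systems, including the test system of Ni et al., and almost every initialization, the predicted excess mean-square error (EMSE) acquires an error of order one after $\gamma^{-1}\mu^{-2}[\ln(1/\mu)+O(1)]$ iterations, with $\gamma$ explicit. The algorithm is then still in steady state with overwhelming probability. For independent input vectors, we give stable finite models that predict the EMSE of nondivergent runs to any prescribed order in $\mu$ over any polynomial horizon. If, in addition, the noise has a nonzero sixth cumulant, then for almost every nondegenerate system no finite polynomial model has an isolated fixed point that is accurate to all orders.

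## I. Introduction

Adaptive filters are often required to return nonnegative weights. The nonnegative least-mean-square (NNLMS) algorithm [1] addresses this by making the update of each weight proportional to the weight itself. The NNLMF algorithm combines that update with the cubed error of the least mean fourth (LMF) algorithm [2].

Ni et al. [3] derived a recursive model for the mean weights and the EMSE of the NNLMF algorithm. Their derivation replaces higher-order moments by products of lower-order ones. It is supported by simulations in which some constraints are active, but it comes with no error bound or validity horizon.

Related work does not supply these. The steady-state analysis of NNLMS in [4] assumes mean-square convergence. The analysis in [5] concerns divergence of the LMF algorithm itself. In chemical kinetics, moment closures are known to give unphysical predictions when fluctuations are large [6], and to gain accuracy with their order [7]. Step-size expansions for smooth, strongly convex stochastic gradient descent appear in [8].

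This paper proves three results under the assumptions of Section III.

1. The model of [3] breaks down, however small the fluctuations are. For almost every initialization, Theorem 1 gives the breakdown time up to $o(\mu^{-2})$. The predicted EMSE can even become negative. This part covers tapped delay lines and needs no independence assumption.
2. For independent input vectors and almost every initialization, the model already has an error of exact order $\mu$ once learning has ended. A corrected two-moment model has error $O(\mu^2)$, and $2k$ moments give $O(\mu^{k+1})$ (Theorem 2).
3. For independent input vectors, noise with a nonzero sixth cumulant, and almost every system, the expansion of the steady-state EMSE diverges at least factorially. The isolated fixed points of any finite polynomial model therefore have a finite order of accuracy (Theorem 3).

Theorems 1 and 3 are the main contributions. Theorem 2 shows what is attainable, using the standard truncation of a moment hierarchy. Deducing generic divergence from polynomial dependence on a parameter is an idea of Ilyashenko and Pérez-Marco; see [9].

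Sections II and III give the model and the assumptions. Sections IV, V and VI treat the first, second and higher moments. Section VII evaluates the results on the examples of [3], and Section VIII concludes.

Throughout, $D_x$ is the diagonal matrix with diagonal $x$, $\circ$ is the Hadamard product, and $\mathbf 1_j$ is the $j$th coordinate vector. A superscript $+$ denotes the next iteration. Asymptotic statements refer to $\mu\to0$ with everything else fixed, and $O(\mu^\infty)$ means $O(\mu^k)$ for every $k$. The letter $\beta$ denotes a positive constant that may decrease from line to line.

## II. Nonnegative System Identification

The desired response is $d(n)=w^{*\top}u(n)+z(n)$, with $u(n)\in\mathbb R^M$ and $R=\mathbb E\{u(n)u^\top(n)\}$. Starting from a deterministic $w(0)$ with positive entries, the NNLMF algorithm is

$$w(n+1)=w(n)+\mu D_{u(n)}w(n)e^3(n),\qquad e(n)=d(n)-w^\top(n)u(n).\tag{1}$$

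Let $\nu_j=\mathbb E\{z^j(n)\}$ and

$$\varphi(t)=\nu_6+15\nu_4t+45\nu_2t^2+15t^3.\tag{2}$$

With a weight vector $m$ we associate

$$v=m-w^*,\qquad g=Rv,\qquad s=\nu_2+v^\top Rv,\qquad F(m)=-3sD_mg.\tag{3}$$

The model of [3, Secs. IV and V] propagates a mean weight vector $m(n)$ and a symmetric weight-error correlation matrix $K(n)$. Collecting its terms by means of $D_xAD_y=A\circ xy^\top$ gives

$$m^+=m+\mu F(m),\tag{4}$$

$$K^+=K-3\mu(\nu_2+\hat\xi)(KRD_m+D_mRK)+\mu^2G(K)\circ(K-vv^\top+mm^\top),\tag{5}$$

where

$$\hat\xi=\mathrm{Tr}\{RK\},\qquad G(K)=\varphi(\mathrm{Tr}\{RK\})R+30\nu_4RKR.\tag{6}$$

It starts from $m(0)=w(0)$ and $K(0)=v(0)v^\top(0)$. Its predicted EMSE is $\hat\xi(n)$.

Updates with a cubed error can diverge on rare Gaussian input sequences [5]. We therefore compare models with the EMSE of the nondivergent runs,

$$\xi(n)=\mathbb E\Big\{[w(n)-w^*]^\top R\,[w(n)-w^*]\ \Big|\ \max_{l\le n}\|w(l)\|\le1/\mu\Big\}.\tag{7}$$

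By Lemma 2 below, the excluded runs have probability $O(\mu^\infty)$ over any polynomial horizon. Any sufficiently large constant could replace the threshold $1/\mu$.

## III. Statistical Assumptions

Let $w^o$ minimize $(w-w^*)^\top R(w-w^*)$ over $w\ge0$. Put

$$v^o=w^o-w^*,\quad \lambda=Rv^o,\quad \delta=v^{o\top}Rv^o,\quad s_o=\nu_2+\delta,\quad D_o=D_{w^o}.$$

The optimality conditions are $\lambda\ge0$ and $D_o\lambda=0$. We use the following assumptions.

**A.1)** The vector process $u(n)$ is stationary, zero-mean and Gaussian, with absolutely summable covariances. The matrix $R$ is positive definite, and its diagonal entries equal $\sigma_u^2$.

**A.2)** The noise is i.i.d., symmetric and independent of the input. All its moments are finite, and $\nu_2>0$.

**A.3)** The sets $P=\{j:w^o_j>0\}$ and $Z=\{j:\lambda_j>0\}$ are nonempty and together contain every index.

**A.4)** The vector $\lambda$ has a unique largest entry $\lambda_i$, and $w_i^*\ne0$.

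**A.5)** The vectors $u(n)$ are independent over time.

Assumptions A.1)–A.3) hold throughout. The other two are used only where stated.

Assumption A.1) includes delay lines with white or stable autoregressive input. Assumptions A.3) and A.4) are the nondegeneracy conditions, and $Z$ is the set of active constraints. Assumption A.5) makes the independence assumption of [3] exact.

## IV. Mean Weight Behavior Analysis

We first show that the mean recursion (4) is reliable. The Jacobian of $F$ is

$$J(m)=-3s(D_mR+D_g)-6D_mgg^\top.\tag{8}$$

At $w^o$ it is block triangular, with diagonal blocks $-3s_o(D_oR)_{PP}$ and $-3s_oD_{\lambda_Z}$. It is therefore Hurwitz: all its eigenvalues have negative real parts.

**Lemma 1.**

(a) Every solution of $\dot x=F(x)$ with $x(0)>0$ converges to $w^o$.

(b) For small $\mu$, $m(n)-w^o=O(e^{-\beta\mu n})$ uniformly in $n$.

(c) Let $A(m)$ have polynomial entries, with $A(w^o)$ Hurwitz. Any product of $l$ consecutive factors $I+\mu A(m(n))+O(\mu^2)$ is $O(e^{-\beta\mu l})$.

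*Proof.* The positive orthant is invariant under the flow. On it, $V=\sum_j(x_j-w_j^o\ln x_j)$ is bounded below and has bounded sublevel sets. Moreover,

$$\dot V=-3s\big[(x-w^o)^\top R(x-w^o)+\lambda^\top x\big].$$

Hence $x$ and $\dot x$ are bounded and $\|x-w^o\|^2$ is integrable. This gives (a).

A Hurwitz matrix $A$ satisfies $\|I+\mu A\|\le1-\beta\mu$ for small $\mu$, in the norm defined by its Lyapunov equation. The map (4) is thus a contraction of this strength on a fixed ball around $w^o$. Being the Euler scheme of the flow, it enters that ball within $O(1/\mu)$ steps. This gives (b).

In (c), the $n$th factor has Lyapunov norm at most $1-\beta\mu+O(\mu e^{-\beta\mu n})$. The last terms have a bounded sum. ∎

**Lemma 2.** For every fixed $p$, with probability $1-O(\mu^\infty)$,

$$\|w(n)-m(n)\|\le\mu^{1/3}\quad\text{for all }n\le\mu^{-p}.$$

The proof is a standard averaging argument, given in Appendix A. It follows that

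$$\xi(n)=v^\top(n)Rv(n)+O(\mu^{1/3}),\qquad n\le\mu^{-p}.\tag{9}$$

Set $n_0=\lceil\mu^{-3/2}\rceil$. For $n\ge n_0$ we have $m(n)=w^o+O(\mu^\infty)$. Thus $\xi(n)\to\delta$ uniformly for $n_0\le n\le\mu^{-p}$.

## V. Second-Order Moment Analysis

The weight covariance predicted by the model is $C=K-vv^\top$. Write $\tau=\mathrm{Tr}\{RC\}$. Subtracting $v^+v^{+\top}$ from (5) gives

$$C^+=C+\mu\mathcal L_mC-3\mu\tau(CRD_m+D_mRC)+\mu^2\big[G(K)\circ(C+mm^\top)-FF^\top\big],\tag{10}$$

where

$$\mathcal L_mC=-3s(CRD_m+D_mRC)-3\,\mathrm{Tr}\{RC\}\,(vg^\top D_m+D_mgv^\top).$$

The term $-3sD_g$ of (8), which damps the weights in $Z$, is absent from $\mathcal L_m$. It is lost in [3] when the dependence between the weight error and its outer product is neglected.

**Proposition 1.** For every $\mu>0$, every fixed point of (4)–(5) with $m\ge0$ and $K$ positive semidefinite is unstable. Its Jacobian has an eigenvalue of at least $1+\mu^2\sigma_u^2\nu_6$.

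*Proof.* By A.3), $w^*$ has a negative entry, so $g\ne0$ at the fixed point. Since $D_mg=0$, some $m_j$ vanishes. The hyperplane $m_j=0$ is invariant, and on it (10) gives

$$C_{jj}^+=[1+\mu^2G_{jj}(K)]\,C_{jj}.$$

At the fixed point $G_{jj}\ge\sigma_u^2\nu_6>0$, so $C_{jj}=0$. The coordinate $C_{jj}$ is then a left eigenvector of the Jacobian restricted to the hyperplane, with eigenvalue $1+\mu^2G_{jj}$. ∎

### A. The residue left by the transient

We next show that the model's own trajectory excites this instability. Define the $M\times|Z|$ matrix $B$ by $B_Z=I$ and $B_P=-R_{PP}^{-1}R_{PZ}$, and put $Q=B^\top RB$. Then

$$(RB)_P=0,\quad (RB)_Z=Q,\quad v^o=Bv^o_Z,\quad Qv_Z^o=\lambda_Z.\tag{11}$$

Give symmetric matrices the Frobenius norm of $\tilde C=R^{1/2}CR^{1/2}$. The operator $\mathcal L_o=\mathcal L_{w^o}$ acts as $\tilde C\mapsto-3s_o(A\tilde C+\tilde CA)$, with $A=R^{1/2}D_oR^{1/2}$. It is self-adjoint and negative semidefinite, and its kernel consists of the matrices $BXB^\top$.

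Its range lies in $\{Y:Y_{ZZ}=0\}$ and equals that space by a dimension count. Hence $C=BC_{ZZ}B^\top+Y$ is the decomposition into kernel and range. For $\theta$ in a compact subset of $(0,\infty)$ and small $\mu$,

$$\|(I+\mu\theta\mathcal L_o)Y\|\le(1-\beta\mu)\|Y\|.\tag{12}$$

On the learning time scale, $C/\mu$ is described by

$$\dot x=F(x),\qquad \dot\Sigma=\mathcal L_x\Sigma+N(x),\qquad x(0)=w(0),\quad\Sigma(0)=0,\tag{13}$$

where $N(m)=G(vv^\top)\circ mm^\top-F(m)F^\top(m)$. Note that

$$N(w^o)=\varphi(\delta)D_oRD_o=-\mathcal L_o\Sigma_o,\qquad \Sigma_o=\frac{\varphi(\delta)}{6s_o}D_o .$$

**Lemma 3.** The limit $X=\lim_{t\to\infty}\Sigma_{ZZ}(t)$ exists, and the following hold.

(a) $C(n)=O(\mu)$ for $n\le n_0$, and

$$C(n_0)=\mu(\Sigma_o+BXB^\top)+o(\mu).\tag{14}$$

(b) For Lebesgue-almost every $w(0)$, $\mathrm{Tr}\{QX\}\ne0$, and $X_{jj}\ne0$ for each $j\in Z$ with $w_j^*\ne0$.

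(c) For such $j$, $X_{jj}$ has the sign of $w_j^*$ whenever $w(0)>0$ is close enough to $w^o$.

The proof is in Appendix B.

### B. The validity horizon

With the index $i$ of A.4), put $q=Q_{ii}$, $\chi=qX_{ii}$, and

$$\Gamma(t)=\sigma_u^2\varphi(\delta+t)+30\nu_4(\lambda_i^2+qt),\qquad \gamma=\Gamma(0).\tag{15}$$

Call a level $h\ne0$ *admissible* if $h>-s_o$ and $\Gamma>0$ on the closed interval between $0$ and $h$. The admissible levels form an open set. By (11) and the Cauchy–Schwarz inequality, $\lambda_i^2\le q\delta$. Hence every nonzero $h\ge-\lambda_i^2/q$ is admissible.

**Theorem 1.** Assume A.1)–A.4). For almost every $w(0)$ we have $\chi\ne0$. Fix any $w(0)$ with $\chi\neq0$ and any admissible $h$ with the sign of $\chi$. Let $n_h$ be the first iteration at which $|\hat\xi(n)-\xi(n)|\ge|h|$. Then, as $\mu\to0$,

$$\mu^2n_h=\frac1\gamma\ln\frac{h}{\mu\chi}+\int_0^h\Big(\frac1{\Gamma(t)}-\frac1\gamma\Big)\frac{dt}{t}+o(1).\tag{16}$$

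Moreover, $\hat\xi(n_h)\to\delta+h$, whereas $\xi(n_h)\to\delta$.

*Proof.* The first assertion is Lemma 3(b). Let $a=qC_{ii}$, let $\rho$ be the largest modulus of the other entries of $C_{ZZ}$ (zero if there are none), and let $Y=C-BC_{ZZ}B^\top$. At time $n_0$ we have $a=\mu\chi+o(\mu)$ and $\rho+\|Y\|=O(\mu)$.

For $j,k\in Z$,

$$G_{jk}(v^ov^{o\top})=\varphi(\delta)R_{jk}+30\nu_4\lambda_j\lambda_k.$$

By A.4), there is $\gamma'\in(0,\gamma)$ that bounds the moduli of these numbers for all $(j,k)\ne(i,i)$. Fix $0<\epsilon<1-\gamma'/\gamma$. Let $n_1$ be the first $n\ge n_0$ at which $|a|\ge|h|$ or $\rho+\|Y\|\ge\mu^\epsilon$.

For $n_0\le n<n_1$, the matrix $C$ is bounded, and (10) becomes

$$C^+=C+\mu(1+\tau/s_o)\mathcal L_oY+\mu^2G(K)\circ(C+w^ow^{o\top})+O(\mu^\infty).$$

By (11), $\tau=a+O(\mu^\epsilon)$ and $(RKR)_{ii}=\lambda_i^2+qa+O(\mu^\epsilon)$. As long as $a$ lies between $a(n_0)$ and $h$, we obtain

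$$\begin{aligned}
a^+&=a\,[1+\mu^2\Gamma(a)+O(\mu^{2+\epsilon})],\\
\rho^+&\le\rho\,[1+\mu^2\gamma'+O(\mu^2|a|+\mu^{2+\epsilon})]+O(\mu^\infty),\\
\|Y^+\|&\le(1-\beta\mu)\|Y\|+O(\mu^2).
\end{aligned}\tag{17}$$

The last line uses (12) and $h>-s_o$.

By the first line, $a$ keeps its sign and $|a|$ grows by a factor of at least $1+\beta\mu^2$ per step. By induction, (17) holds for all $n_0\le n<n_1$. Geometric growth also gives

$$n_1=O(\mu^{-2}\ln(1/\mu)),\qquad \mu^2\sum_{n_0\le n<n_1}|a(n)|=O(1).$$

Define

$$\Psi(a)=\frac1\gamma\ln|a|+\int_0^a\Big(\frac1{\Gamma(t)}-\frac1\gamma\Big)\frac{dt}t,$$

so that $\Psi'(a)=1/[a\Gamma(a)]$. Each step increases $\Psi(a)$ by $\mu^2[1+O(\mu^\epsilon)]$. Since $\mu^2n_0\to0$, summation yields

$$\mu^2n_1=\Psi(a(n_1))-\gamma^{-1}\ln|\mu\chi|+o(1).\tag{18}$$

In particular, $\mu^2n_1\le\gamma^{-1}\ln(1/\mu)+O(1)$. The other two lines of (17) now give $\rho(n_1)=O(\mu^{1-\gamma'/\gamma})$ and $Y(n_1)=O(\mu)$. Both are $o(\mu^\epsilon)$. The stop at $n_1$ is therefore caused by $a$. Hence $a(n_1)\to h$, and (18) is (16) with $n_1$ in place of $n_h$.

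Finally, by (9) and Lemma 3(a), $\hat\xi-\xi$ is uniformly $o(1)$ up to $n_0$, and uniformly $a+o(1)$ from $n_0$ to $n_1$. For small $\epsilon'>0$ and then small $\mu$, the time $n_h$ thus lies between the times $n_1$ for the admissible levels $(1\pm\epsilon')h$. Letting $\epsilon'\to0$ completes the proof. ∎

**Corollary 1.** Assume A.1)–A.3).

(a) If $|Z|=1$ and $w(0)>0$ is close enough to $w^o$, then $\hat\xi(n)$ becomes negative for all small $\mu$.

(b) Let $R=I$. For almost every $w(0)$, every $L>0$ and all small $\mu$, the prediction $\hat\xi(n)$ leaves $[0,L]$ within $O(\mu^{-2}\ln(1/\mu))$ iterations.

*Proof.* In (a), (11) gives $w_i^*=-\lambda_i/q<0$ and $\lambda_i^2/q=\delta$. Thus A.4) holds, and $\chi<0$ by Lemma 3(c). Apply Theorem 1 with $h$ slightly below $-\delta$.

In (b), $w_j^*=-\lambda_j\neq0$ on $Z$, so we may assume that all $X_{jj}$ are nonzero. Suppose that $\hat\xi\in[0,L]$ up to $n_2=\lceil4\nu_6^{-1}\mu^{-2}\ln(1/\mu)\rceil$.

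The diagonal of (5) is a closed recursion. For $n\ge n_0$, while this diagonal is bounded, it gives $K_{jj}=O(\mu)$ on $P$. On $Z$ it gives $K_{jj}=\lambda_j^2+C_{jj}+O(\mu^\infty)$ and

$$C_{jj}^+=\{1+\mu^2[\varphi(\hat\xi)+30\nu_4K_{jj}]\}C_{jj}+O(\mu^\infty).$$

No $K_{jj}$ can therefore fall below $-1-\varphi(L)/(30\nu_4)$. Their sum is at most $L$, so the diagonal does remain bounded.

Whenever $j\in Z$ and $K_{jj}\ge-\nu_6/(60\nu_4)$, the entry $C_{jj}$ is multiplied by at least $1+\mu^2\nu_6/3$. Its modulus at $n_0$ is of order $\mu$, so boundedness up to $n_2$ rules out $X_{jj}>0$. For $X_{jj}<0$, the same growth, together with increments of size $O(\mu^2)$, forces $K_{jj}(n_2)\le-\nu_6/(60\nu_4)+o(1)$. Then $\hat\xi(n_2)<0$, a contradiction. ∎

## VI. Higher-Order Moment Analysis

In this section A.5) also holds.

### A. Every finite order is attainable

Let $y(n)=w(n)-m(n)$. For a polynomial $f$, define

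$$(T_mf)(y)=\mathbb E\Big\{f\big(y+\mu D_u(m+y)[z-u^\top(v+y)]^3-\mu F(m)\big)\Big\}.\tag{19}$$

This is a polynomial in $(y,m,\mu)$.

The *order-$k$ model* consists of (4) and of variables $\hat\pi_\alpha$, indexed by multi-indices with $1\le|\alpha|\le2k$ and initially zero. To compute $\hat\pi_\alpha^+$, expand $T_my^\alpha$ in monomials. Keep the constant term, delete the monomials of degree above $2k$, and replace each remaining $y^{\alpha'}$ by $\hat\pi_{\alpha'}$.

Arrange the variables of degrees one and two as a vector $b$ and a symmetric matrix $S$. The predicted EMSE is

$$\hat\xi_k=v^\top Rv+2g^\top b+\mathrm{Tr}\{RS\}.\tag{20}$$

**Theorem 2.** Assume A.1)–A.3) and A.5). Fix $k\ge1$ and $p\ge2$. Then

$$\max_{n\le\mu^{-p}}|\hat\xi_k(n)-\xi(n)|=O(\mu^{k+1}).$$

For small $\mu$, the order-$k$ model converges to an asymptotically stable fixed point. There are constants $c_j$, independent of $w(0)$, such that uniformly for $n_0\le n\le\mu^{-p}$,

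$$\xi(n)=\delta+\sum_{j=1}^kc_j\mu^j+O(\mu^{k+1}),\qquad c_1=\mathrm{Tr}\{R\Sigma_o\}.\tag{21}$$

*Proof.* Let $\mathcal E_n$ be the event that $\|y(l)\|\le\mu^{1/3}$ for all $l\le n$. Put $\pi_\alpha(n)=\mathbb E\{y^\alpha(n)1_{\mathcal E_n}\}$. By A.5), these moments obey the untruncated recursion given by (19), apart from the contribution of $\mathcal E_n\setminus\mathcal E_{n+1}$. That contribution is $O(\mu^\infty)$ by Lemma 2 and the Cauchy–Schwarz inequality. Also $\pi_0=1-O(\mu^\infty)$, and (20) evaluated at these moments equals $\xi(n)+O(\mu^\infty)$.

The coefficient of $\mu$ in $T_my^\alpha$ is $\nabla y^\alpha\cdot[F(m+y)-F(m)]$. Its part of lowest degree is $\nabla y^\alpha\cdot J(m)y$. On polynomials of each fixed positive degree this part is Hurwitz at $w^o$, because its eigenvalues are sums of eigenvalues of $J(w^o)$. The coefficient of $\mu^r$ contains only degrees between $|\alpha|-r$ and $4|\alpha|$.

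Let $\Pi_j$ be the maximum of $|\pi_\alpha(n)|$ over $|\alpha|=j$ and $n\le\mu^{-p}$. Then $\Pi_j\le\mu^{j/3}$. For $j\ge1$, Lemma 1(c) gives

$$\Pi_j=O\Big(\sum_{l=j+1}^{4j}\Pi_l+\sum_{r=2}^j\mu^{r-1}\sum_{l=j-r}^{4j}\Pi_l\Big)+O(\mu^\infty).\tag{22}$$

We claim that, for every integer $k$, $\Pi_j=O(\mu^k)$ whenever $j\ge2k-1$. This is trivial for $k\le0$. Use induction on $k$ and, for fixed $k$, downward induction on $j$, starting from the trivial range $j\ge3k$. The first sum in (22) is $O(\mu^k)$ by the inner induction. In the second sum, $l\ge2(k-r+1)-1$, so $\Pi_l=O(\mu^{k-r+1})$ by the outer induction. This proves the claim.

The deleted moments are therefore $O(\mu^{k+1})$, and they enter with a factor $\mu$. Hence

$$(\pi-\hat\pi)^+=[I+\mu A(m)+O(\mu^2)](\pi-\hat\pi)+O(\mu^{k+2}).$$

Here $A(w^o)$ is block triangular by degree, with Hurwitz diagonal blocks. Lemma 1(c) gives the error bound.

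At $m=w^o$, the model is an affine recursion with spectral radius below one. Its fixed point is rational in $\mu$ and regular at $0$. By Lemma 1, $\hat\pi(n)$ is within $O(e^{-\beta\mu n})$ of that point. Since $k$ is arbitrary, each $\pi_\alpha(n)$ has an asymptotic power series in $\mu$, uniformly for $n_0\le n\le\mu^{-p}$.

Denote this formal series by $\pi(y^\alpha)$ and extend $\pi$ linearly. Then

$$\pi(1)=1,\qquad \pi(T_{w^o}f)=\pi(f),\qquad \pi(y^\alpha)=O(\mu^{\lceil|\alpha|/2\rceil}).\tag{23}$$

For $j\in Z$, $T_{w^o}$ maps multiples of $y_j$ to multiples of $y_j$. The corresponding coordinates of the fixed point solve a closed, homogeneous, stable subsystem, so they vanish. Thus $\pi$ annihilates all such multiples. This gives (21), with

$$\sum_{j\ge1}c_j\mu^j=\pi(y_P^\top R_{PP}y_P).$$

Since $\lambda_P=0$, the residual $\zeta=z-u^\top v^o$ is independent of $u_P$. Also $\mathbb E\{\zeta^6\}=\varphi(\delta)$. By (23), the coefficient $S_1$ of $\mu$ in $\pi(yy^\top)$ solves $\mathcal L_oS_1=-\varphi(\delta)D_oRD_o$ and vanishes outside the $PP$ block. Hence $S_1=\Sigma_o$. ∎

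Comparing (14) with (21) gives

$$\hat\xi(n_0)-\xi(n_0)=\mu\,\mathrm{Tr}\{QX\}+o(\mu).$$

By Lemma 3(b), the error of the model of [3] at $n_0$ has exact order $\mu$ for almost every initialization. The prediction $v^\top Rv$, which ignores (5) altogether, is also accurate to $O(\mu)$.

For $k=1$ the repair is explicit. With $J$ from (8), use (20) together with

$$\begin{aligned}
b^+&=b+\mu Jb-3\mu\big[s\,\mathrm{diag}(RS)+2(D_mR+D_g)Sg+\mathrm{Tr}\{RS\}D_mg\big],\\
S^+&=S+\mu(JS+SJ^\top)+\mu^2D_m\big[\varphi(s-\nu_2)R+\big(2\varphi'(s-\nu_2)-9s^2\big)gg^\top\big]D_m.
\end{aligned}\tag{24}$$

Here $\mathrm{diag}$ extracts the diagonal as a vector. The first line contains the linear and quadratic parts of $F(m+y)$. The second uses the Gaussian identity $\mathbb E\{uu^\top e^6\}=\mathbb E\{e^6\}R+30\mathbb E\{e^4\}gg^\top$ for $e=z-u^\top v$.

The terms of the order-one model omitted from (24) are $O(\mu^2(\|b\|+\|S\|))=O(\mu^3)$. By Lemma 1(c), (24) also has error $O(\mu^2)$ over every polynomial horizon.

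### B. No finite polynomial model attains all orders

A *finite polynomial model* is a recursion $\theta^+=\Phi(\theta,\mu)$ in a real space of fixed finite dimension, with predicted EMSE $\psi(\theta,\mu)$, where $\Phi$ and $\psi$ are polynomials. Their coefficients may depend arbitrarily on the system, the signal statistics and $w(0)$. All the models above are of this kind. Every asymptotically stable fixed point of such a model is isolated.

**Theorem 3.** Assume A.1), A.2) and A.5), and suppose that the sixth cumulant of the noise,

$$\kappa=\nu_6-15\nu_4\nu_2+30\nu_2^3,$$

is nonzero. For almost every $w^*$ satisfying A.3),

$$\limsup_{k\to\infty}\,(|c_k|/k!)^{1/k}>0.\tag{25}$$

Fix such a $w^*$, any $w(0)>0$, any $p\ge2$, and any finite polynomial model. There are $k$ and $\beta>0$ such that, for all small $\mu$, every isolated fixed point $\theta$ of the model satisfies

$$|\psi(\theta,\mu)-\xi(n)|\ge\beta\mu^k,\qquad n_0\le n\le\mu^{-p}.\tag{26}$$

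*Proof.* Appendix C proves (25). Consider the set of pairs $(\mu,\psi(\theta,\mu))$ for which $\theta$ is an isolated fixed point. It is semialgebraic by the Tarski–Seidenberg theorem, and it has countably many points over each $\mu$. A planar semialgebraic set with empty interior lies in the zero set of a nonzero polynomial $W$ [10, Ch. 2].

By Puiseux's theorem, a formal power series $f$ with $W(\mu,f(\mu))=0$ converges near zero. The series $\delta+\sum_jc_j\mu^j$ diverges by (25). Substituting it into $W$ therefore leaves a first nonzero term, of some degree $k$.

By (21), $|W(\mu,\xi(n))|\ge\beta\mu^k$. Since $W(\mu,\psi(\theta,\mu))=0$ and $W$ is Lipschitz near $(0,\delta)$, (26) follows. ∎

## VII. Examples

The test system of [3] is

$$w^*=[0.8,0.6,0.5,0.4,0.3,0.2,0.1,-0.1,-0.3,-0.6]^\top.$$

For white input of unit power, $Z$ consists of the last three indices. We have $\lambda_Z=[0.1,0.3,0.6]^\top$ and $\delta=0.46$.

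For the correlated input, $R_{jk}=2^{-|j-k|}$. Substitution in the optimality conditions gives

$$w^o=[0.8,0.6,0.5,0.4,0.3,0.15,0,0,0,0]^\top,$$

with $\lambda_Z=[0.075,0.3375,0.61875,0.759375]^\top$ and $\delta=0.6675$.

Both cases satisfy A.1)–A.4). An initialization drawn uniformly, as in [3], has $\chi\ne0$ with probability one. The table gives $\gamma$ from (15), and the growth time constant $1/(\gamma\mu^2)$ at the step-size $\mu=2\times10^{-5}$ used there.

| Input | Noise | $\gamma$ | $1/(\gamma\mu^2)$ |
|---|---|---|---|
| White | Uniform on $[-5,5]$ | 4525 | $5.5\times10^5$ |
| White | Binary $\pm2$ | 387 | $6.5\times10^6$ |
| Correlated | Uniform on $[-5,5]$ | 5818 | $4.3\times10^5$ |
| Correlated | Binary $\pm2$ | 586 | $4.3\times10^6$ |

These values come from the asymptotic formulas, not from simulation. The good fit reported in [3] is consistent with Theorem 1, since learning takes $O(1/\mu)$ iterations and the breakdown comes much later.

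The two noise laws have $\kappa=10^6/252$ and $\kappa=1024$, so both meet the noise condition of Theorem 3.

## VIII. Conclusion

With nondegenerate active constraints and almost every initialization, the second-order model of [3] breaks down after $\gamma^{-1}\mu^{-2}[\ln(1/\mu)+O(1)]$ iterations. The cause is a missing damping term. For independent input vectors, a finite model can reach any prescribed order of accuracy over any polynomial horizon. Under the conditions of Theorem 3, no finite polynomial model reaches all orders at an isolated fixed point.

All results are for a fixed filter length. Theorem 3 does not decide any particular system, and it excludes noise with zero sixth cumulant, such as Gaussian noise. Theorems 2 and 3 are not proved here for delay lines.

## Appendix A: Detailed Proof of Lemma 2

For fixed $w$, Gaussian integration by parts gives $\mathbb E\{D_uwe^3\}=F(w)$. Hence

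$$D_{u(n)}w\,e^3-F(w)=\sum_\alpha w^\alpha\eta_\alpha(n),$$

where the sum is finite and the $\eta_\alpha(n)$ are centered vector polynomials in $(u(n),z(n))$.

A sum of $l$ consecutive $\eta_\alpha(n)$ has $L^r$ norm $O(\sqrt l)$ for every $r$. To see this, write each entry as $\sum_jf_j(u)(z^j-\nu_j)+f_0(u)$, with $f_0$ centered. Given the input, the first part is a martingale difference sequence, and Burkholder's inequality applies. The sum of the second part has variance $O(l)$, by Gaussian moment factoring and A.1). Its higher norms are of the same order, because a Gaussian polynomial $f$ of degree $j$ satisfies $\|f\|_r\le(r-1)^{j/2}\|f\|_2$ for $r\ge2$ [11, Ch. 5].

Markov's inequality and a union bound give the following, with probability $1-O(\mu^\infty)$, up to time $\mu^{-p}$:

- Every $\eta_\alpha(n)$ has norm at most $\mu^{-1/20}$.
- Every sum of at most $1/\mu$ consecutive terms has norm at most $\mu^{-11/20}$.

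On this event, suppose that $y=w-m$ first exceeds $\mu^{1/3}$ in norm at time $l\le\mu^{-p}$. For $n<l$,

$$y^+=[I+\mu J(m)]y+O(\mu^{5/3})+\mu\sum_\alpha w^\alpha\eta_\alpha.$$

Let $U(l,n)$ be the product of the factors $I+\mu J(m(j))$ over $n<j<l$. By Lemma 1(c),

$$y(l)=O(\mu^{2/3})+\mu\sum_\alpha\sum_{n<l}U(l,n)w^\alpha(n)\eta_\alpha(n).$$

The coefficients $U(l,n)w^\alpha(n)$ are $O(e^{-\beta\mu(l-n)})$. Their increments in $n$ are $O(\mu^{19/20}e^{-\beta\mu(l-n)})$. Summation by parts on blocks of length $\lfloor1/\mu\rfloor$ gives

$$y(l)=O(\mu^{1-11/20-1/20})=O(\mu^{2/5}).$$

For small $\mu$, this contradicts the choice of $l$. ∎

## Appendix B: Detailed Proof of Lemma 3

*Existence and analyticity of $X$.* Let $\mathcal U\subset\mathbb R^M$ be the basin of attraction of $w^o$ for $\dot x=F(x)$. It is open and connected, and it contains $w^o$ and the positive orthant.

Since $J(w^o)$ is Hurwitz, $x(t)-w^o=O(e^{-\beta t})$ uniformly for initial values in a small complex neighborhood of any point of $\mathcal U$. There, $\Delta=\Sigma-\Sigma_o$ satisfies

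$$\dot\Delta=\mathcal L_o\Delta+O\big(e^{-\beta t}(1+\|\Delta\|)\big).$$

Gronwall's inequality bounds $\Delta$. Since $(\mathcal L_o\Delta)_{ZZ}=0$, we get $\dot\Sigma_{ZZ}=O(e^{-\beta t})$. Thus $X$ is a locally uniform limit of holomorphic functions of $x(0)$. It is analytic on $\mathcal U$, and derivatives pass to the limit.

*Part (a).* Now put $\Delta(n)=C(n)/\mu-\Sigma_o$. While $\|\Delta\|\le L$, the pair $(m,C/\mu)$ follows the Euler scheme of (13), with an extra error $O_L(\mu^2)$ per step. Hence

$$\Delta^+=(I+\mu\mathcal L_o)\Delta+O\big(\mu e^{-\beta\mu n}(1+\|\Delta\|)\big)+O_L(\mu^2).$$

For $n\le n_0$, Gronwall's inequality gives $\|\Delta\|\le L_0+O_L(\mu^{1/2})$, with $L_0$ independent of $L$. Taking $L=L_0+1$ shows that $C(n)=O(\mu)$.

By (12), the range component of $\Delta(n_0)$ is $O(\mu)$. For fixed $t$, the block $\Delta_{ZZ}(\lfloor t/\mu\rfloor)$ tends to $\Sigma_{ZZ}(t)$. It then changes by $O(e^{-\beta t}+\mu^{1/2})$ up to $n_0$. Letting $\mu\to0$ and then $t\to\infty$ proves (14).

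*Parts (b) and (c).* For $x(0)=w^o$,

$$\Sigma(t)=\varphi(\delta)\int_0^te^{-3s_orD_oR}\,D_oRD_o\,e^{-3s_orRD_o}\,dr.$$

For $t>0$ this matrix is positive semidefinite and nonzero, and its rows and columns in $Z$ vanish.

Differentiate the $ZZ$ block of (13) with respect to $x_j(0)$, $j\in Z$, along this solution. The derivative of $x_Z(t)$ is $e^{-3s_o\lambda_jt}\mathbf 1_j$. Every term of the block contains a factor from $x_Z$, so only that factor need be differentiated.

The term $N_{ZZ}$ contributes nothing, because it contains two such factors. The first part of $\mathcal L_x\Sigma$ contributes nothing, because $(\Sigma R)_{ZZ}=0$. Therefore

$$\frac{\partial X}{\partial x_j(0)}=-3\lambda_j\omega_j\big(v_Z^o\mathbf 1_j^\top+\mathbf 1_jv_Z^{o\top}\big),\qquad \omega_j=\int_0^\infty e^{-3s_o\lambda_jt}\,\mathrm{Tr}\{R\Sigma(t)\}\,dt>0.$$

Using $v_j^o=-w_j^*$ and (11), we obtain

$$\frac{\partial X_{jj}}{\partial x_j(0)}=6\lambda_j\omega_jw_j^*,\qquad \frac{\partial\,\mathrm{Tr}\{QX\}}{\partial x_j(0)}=-6\lambda_j^2\omega_j.$$

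A nonzero analytic function on a connected open set vanishes only on a null set. This proves (b).

Finally, $X_{jj}=0$ whenever $x_j(0)=0$, because $\dot\Sigma_{jj}$ has the factor $x_j$. The sign of the first derivative above then proves (c). ∎

## Appendix C: Detailed Proof of (25)

*Reduction.* Fix $P$ and $Z$. The systems satisfying A.3) with these sets are parametrized linearly by the positive vectors $(w_P^o,\lambda_Z)$, through $w^*=w^o-R^{-1}\lambda$. Fix $w_P^o$, and write $s$ for $s_o=\nu_2+\lambda^\top R^{-1}\lambda$.

By the proof of Theorem 2, we may set $y_Z=0$ in (23). Choose an orthogonal $U$ such that

$$U^\top R_{PP}^{1/2}D_{w_P^o}R_{PP}^{1/2}U=D_\ell,\qquad \ell_j>0.$$

In the coordinates $x=U^\top R_{PP}^{1/2}y_P$, the update is

$$x^+=x+\mu[D_\ell+H(x)]\,\tilde u\,(\zeta-\tilde u^\top x)^3.$$

Here $H$ is linear in $x$, and $\tilde u$ is standard Gaussian and independent of $\zeta$. We have $\sum_kc_k\mu^k=\pi(\|x\|^2)$.

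The residual $\zeta$ is $z$ plus an independent Gaussian variable of variance $s-\nu_2$. Thus $\mathbb E\{\zeta^{2j}\}$ is a polynomial of degree $j$ in $s$. For $j=3$, its value at $s=0$ is $\varphi(-\nu_2)=\kappa$.

Write $T_{w^o}=I+\sum_{r\ge1}\mu^r\mathcal T_r$. Each $\mathcal T_r$ is a differential operator of order $r$. Its coefficients are polynomials in $(x,s)$, of degree at most $3r/2$ in $s$. With

$$\mathcal D_0=\sum_j\ell_jx_j\partial_j,\qquad \Delta_\ell=\sum_j\ell_j^2\partial_j^2,$$

we have

$$\mathcal T_1=-3(s+\|x\|^2)(\mathcal D_0+\mathcal D_1),\qquad \mathcal T_2=\tfrac\kappa2\Delta_\ell+\mathcal R.$$

The operator $\mathcal D_1$ raises the degree by one and does not depend on $s$. The coefficients of $\mathcal R$ vanish at $(x,s)=(0,0)$.

*A formula for $c_k$.* By the last relation in (23), the functional $\pi$ and its invariance extend to formal power series in $x$. On series without a constant term, $\mathcal D_0+\mathcal D_1$ is invertible. Put

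$$\mathcal Bf=(\mathcal D_0+\mathcal D_1)^{-1}\frac{f-f(0)}{3(s+\|x\|^2)},$$

so that $\mathcal T_1\mathcal Bf=f(0)-f$. Invariance applied to $\mathcal Bf$ gives

$$\pi(f)=f(0)+\sum_{r\ge2}\mu^{r-1}\pi(\mathcal T_r\mathcal Bf).$$

Iterating yields

$$c_k=\sum\big(\mathcal T_{r_l}\mathcal B\cdots\mathcal T_{r_1}\mathcal B\,\|x\|^2\big)(0),\tag{27}$$

where the sum runs over sequences with $r_j\ge2$ and $\sum_j(r_j-1)=k$. Hence $c_k$ is a Laurent polynomial in $s$ whose highest exponent is at most $3k$.

*The most singular coefficient.* Give each $x_j$ weight one and $s$ weight two. The operator $\mathcal T_r\mathcal B$ lowers the weight by at most $r+2$. We have $r+2\le4(r-1)$, with equality only for $r=2$. Every term of (27) therefore has weight at least $2-4k$. Thus

$$p_k(s)=s^{2k-1}c_k$$

is a polynomial of degree at most $5k$.

Its constant term arises only when all $r_j=2$ and both $\mathcal D_1$ and $\mathcal R$ are dropped. What then remains of (27) is the monomial $p_k(0)s^{1-2k}$. Evaluating this algebraic identity at $s=-1$ gives

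$$|p_k(0)|=\Big(\frac{|\kappa|}6\Big)^k(\mathcal A^k\|x\|^2)(0),\qquad \mathcal Af=\Delta_\ell\mathcal D_0^{-1}\Big[(f-f(0))\sum_{j\ge0}\|x\|^{2j}\Big].$$

All operations in $\mathcal A$ preserve nonnegative coefficients, so discarding terms gives a lower bound. Keep only $x_1^{2k}$ in the first bracket, and only the term $j=0$ in the later ones. Since

$$\Delta_\ell\mathcal D_0^{-1}x_1^{2j}=\ell_1(2j-1)x_1^{2j-2},$$

we obtain

$$|p_k(0)|\ge(|\kappa|\ell_1/6)^k(2k-1)!!\ge(|\kappa|\ell_1/6)^k\,k!.\tag{28}$$

*Passage to actual systems.* The Remez inequality [12, Sec. 5.1] implies that a polynomial $f$ of degree at most $j$ satisfies

$$|f(0)|\le(4L/|\Omega|)^j\sup_\Omega|f|$$

for every measurable $\Omega\subset[0,L]$ of positive measure $|\Omega|$.

Suppose that $(|c_k|/k!)^{1/k}\to0$ on a set of values $s>\nu_2$ of positive measure. By Egorov's theorem, the convergence is uniform on some bounded $\Omega$ of positive measure. The Remez inequality with $j=5k$ then gives $(|p_k(0)|/k!)^{1/k}\to0$, which contradicts (28).

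Thus (25) holds for almost every $s>\nu_2$. Since $s-\nu_2$ is a positive definite quadratic form in $\lambda_Z$, it holds for almost every $\lambda_Z$. Fubini's theorem completes the proof. ∎
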